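# HOW MUCH HETEROGENEITY DOES JENNRICH'S UNIFORM LAW OF LARGE NUMBERS ALLOW?

Claude

*Autonomous unpublished manuscript*

Jennrich's uniform law of large numbers covers dominated functions that are continuous in the parameter and merely measurable in the data. This paper asks which sequences of marginal distributions on a standard Borel space can replace identical distributions in that law. The observations are taken to be strong mixing, with mixing numbers $O(a(j))$ for a given rate $a(j)\downarrow0$.

The findings are as follows. (1) For functions that vary with time, Andrews' condition TSE-1(b) is necessary and sufficient once nearly degenerate observations are discounted. (2) For functions that do not vary with time, the condition is needed only for the nonatomic parts of the marginals. For the atoms, it suffices that the logarithm of a typical atom's number of replications dominate $1+\sum_{j\le n}a(j)/j$. (3) If $\sum_j a(j)/j<\infty$, these conditions are necessary for the law to hold for all such functions and sequences, and for bounded functions they give almost sure convergence. (4) They are necessary in the same sense for every rate $a$ if the marginals vary slowly in total variation.

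## 1. INTRODUCTION

The uniform law of large numbers (LLN) of Jennrich [14, Theorem 2] for i.i.d. data asks little of the function $q(z,\theta)$. It must be measurable in $z$, continuous in $\theta$ on a compact set, and dominated. Most extensions to heterogeneous data ask more. Andrews [2] uses a Lipschitz condition in $\theta$, and Pötscher and Prucha [16] use continuity in $z$.

Andrews [3], generalizing Bierens [5], instead restricts the marginal distributions of the data $\{Z_t\}$. His Assumption TSE-1(b) is

$$\lim_{m\to\infty}\limsup_{n\to\infty}\frac1n\sum_{t=1}^nP(Z_t\in A_m)=0\quad\text{for all measurable }A_m\downarrow\emptyset.\tag{1.1}$$

Pötscher and Prucha [17] showed that (1.1) fails in simple examples. To our knowledge, it has not been asked how much of (1.1) is forced by the conclusion. This paper takes up that question. The answer involves the quantities

$$V_n(z)=\sum_{t=1}^nP(Z_t=z)P(Z_t\ne z),$$

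which count the effective number of replications of a point $z$ in the sample.

First, some of (1.1) is forced. If it fails for the nonatomic parts of the marginals, then the uniform LLN fails for a function of the form $\cos(\theta\phi(z))$, whatever the dependence structure. If the functions may vary with $t$, then (1.1) is also needed for the atoms, with $P(Z_t=z)$ replaced by $P(Z_t=z)P(Z_t\neq z)$. See Theorem 3.

Second, for functions that do not vary with $t$, as in Jennrich's theorem, much less is needed of the atoms. For independent data the exact requirement is

$$\sum_z\min\{1,V_n(z)\}=o(n).\tag{1.2}$$

Thus, the sample may keep moving to new points of support, provided a typical point is replicated an increasing number of times. Condition (1.2) remains sufficient under strong mixing if $\sum_j\alpha(j)/j<\infty$, and the convergence is then almost sure for bounded functions.

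Third, slower mixing requires more replication. Suppose $\alpha(j)=O(a(j))$, and let $b_n=1+\sum_{j\le n}a(j)/j$. It is enough that the points with $\log V_n(z)\le Mb_n$ contribute $o(n)$ to $\sum_zV_n(z)$ for every $M$. For slowly varying marginals, this condition is also necessary for the law to hold for all sequences with the given rate. In particular, a mixing rate allows the same heterogeneity as independence if and only if $\sum_ja(j)/j<\infty$. See Theorems 4 and 5. We do not obtain an exact condition when the series diverges and the marginals are unrestricted.

Fourth, the proofs rest on results for cell counts of nonstationary mixing sequences. Theorem 1 bounds the mean of the $\ell^1$ error of the counts, and bounds its variance with no dependence on the number of cells. Theorem 2 constructs $\rho$-mixing sequences whose observations cluster on few points.

We now discuss related work. Adams and Nobel [1] and van Handel [18] obtain uniform LLN's for general stationary data by restricting the class of functions, whereas we restrict the marginals. Hanneke [12] characterizes universal learnability by a pathwise analog of (1.1), and he introduces a weaker condition that limits the number of cells visited. Blanchard, Hanneke, and Jaillet [6] show that these two conditions differ only through repeated values. Our separate treatment of atoms is the same idea, applied to a different problem.

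For i.i.d. data, the $L_1$ error of density estimates and its variance are studied by Devroye [10,11]. The series $\sum_j\alpha(j)/j$ is familiar from scalar strong LLN's; see Berbee [4]. Here it governs a weak law as well. Our dyadic inductions are modeled on variance bounds for $\rho$-mixing sums, as in Ibragimov [13]. That small correlations at many scales can accumulate is known from examples such as those of Bradley [7].

Section 2 gives the results on cell counts. Section 3 gives the uniform LLN's and their converses.

## 2. CELL COUNTS OF MIXING SEQUENCES

For a sequence of random variables (rv's), $\alpha(j)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $t\geq 1$, events $A$ determined by the rv's up to time $t$, and events $B$ determined by those from time $t+j$ on. The number $\rho(j)$ is the corresponding supremum of correlations of square integrable rv's, so $\alpha(j)\le\rho(j)$. In this section $C$ denotes an absolute constant that may change from line to line.

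A *dyadic interval of level $l$* is a set of integers $(i2^l,(i+1)2^l]$. The two halves of a dyadic interval are called *siblings*.

The first lemma is due to Dehling and Philipp [9], up to the constant.

**LEMMA 1.** *Let $u$ and $v$ take finitely many values in a real Hilbert space, with $\|u\|\le c_1$ and $\|v\|\le c_2$. If $|P(A\cap B)-P(A)P(B)|\le\alpha$ for all $A\in\sigma(u)$ and $B\in\sigma(v)$, then $|E\langle u,v\rangle-\langle Eu,Ev\rangle|\le8\alpha c_1c_2$.*

**Proof of Lemma 1.** Let $d_{xy}=P(u=x,v=y)-P(u=x)P(v=y)$. The usual covariance inequality gives $|\sum d_{xy}f(x)g(y)|\le4\alpha$ for real $f,g$ bounded by one. By Grothendieck's inequality, whose constant is less than two (Krivine [15]), the same sum with inner products of vectors from the unit ball is at most $8\alpha$ in absolute value. ■

Let $\{W_t\}$ be rv's with values in $\{0,1,\dots,k\}$, where $k\le\infty$. For a set $I$ of times and $i\geq1$, define

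$$N_i(I)=\#\{t\in I:W_t=i\},\qquad m_i(I)=EN_i(I),\qquad T_n=\sum_{i\ge1}\big|N_i([1,n])-m_i([1,n])\big|.$$

Put $\gamma_l=\alpha(\lceil2^{l/2}\rceil)+2^{-l/4}$. Since $\alpha(2^r)\le2\sum_{2^{r-1}<j\le2^r}\alpha(j)/j$, we have

$$\sum_{l:\,2^l\le n}\gamma_l\le Cb,\qquad\text{where }b=1+\sum_{j\le n}\frac{\alpha(j)}j.\tag{2.1}$$

**THEOREM 1.**

*(a) If $1\le k\le n$, then $ET_n\le Cn\,\big(b/\log(2n/k)\big)^{1/2}$.*

*(b) For every $k\le\infty$, $\operatorname{Var}T_n\le Cn\sum_{l:\,2^l\le n}2^l\gamma_l$.*

*(c) If $\sum_j\alpha(j)/j<\infty$, then $(T_n-ET_n)/n\to0$ a.s. for every $k\le\infty$.*

**Comment.** Bounding the variance of each count separately gives a bound that is useful when $n/k$ dominates $\sum_{j\le n}\alpha(j)$. Part (a) requires only that $\log(n/k)$ dominate $1+\sum_{j\le n}\alpha(j)/j$.

**Proof of Theorem 1.** For parts (a) and (b), let $h$ be minimal with $2^h\ge n$, and redefine $W_t=0$ for $t>n$. Below, $I$ and $J$ are left and right siblings of length $L=2^l$. The set $I'$ is $I$ without its last $\lceil\sqrt L\rceil-1$ points. Thus $|I\setminus I'|\le\sqrt L$, and the lag from $I'$ to $J$ is $\lceil\sqrt L\rceil$.

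*Part (a).* Let $R=\lfloor\log_2(n/k)\rfloor$. Since $T_n\le2n$, we may assume $R\ge1$. Let $s$ range over $\{2^{-1},\dots,2^{-R}\}$.

For each $(s,i)$, cut $[1,2^h]$ from left to right into intervals $Q$, each as long as possible subject to $sm_i(Q)\le1$. Every piece but the last has $m_i(Q)>1/s-1\ge1/(2s)$. So, for given $s$, the number of pairs $(i,Q)$ is at most $2sn+k\le3sn$. Define

$$D_{siQ}(I)=Ee^{-sN_i(I\cap Q)}-e^{-sm_i(I\cap Q)}\ge0,\qquad\Delta(I)=\sum_{s,i,Q}\frac{D_{siQ}(I)}s.$$

For $t\in Q$ and $p=P(W_t=i)$, we have $D_{siQ}(\{t\})=1-p(1-e^{-s})-e^{-sp}\le ps^2/2$. Hence $\Delta(\{t\})\le1/2$. Because all the exponentials lie in $[0,1]$,

$$D_{siQ}(I\cup J)\le D_{siQ}(I)+D_{siQ}(J)+\operatorname{Cov}\big(e^{-sN_i(I\cap Q)},e^{-sN_i(J\cap Q)}\big).$$

The covariance vanishes unless $Q$ is the piece $Q_{si}$ that contains the last point of $I$. For a set $A$ of times, let $u(A)$ be the Euclidean vector with coordinates

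$$u_{si}(A)=s^{-1/2}\big(1-e^{-sN_i(A\cap Q_{si})}\big).$$

Then

$$\Delta(I\cup J)\le\Delta(I)+\Delta(J)+E\langle u(I),u(J)\rangle-\langle Eu(I),Eu(J)\rangle.$$

The key point is that the norm of $u(A)$ does not grow with $R$. For $x\ge0$, summing two geometric series gives

$$\sum_s\frac{(1-e^{-sx})^2}{s}\le\sum_s\min\{sx^2,1/s\}\le4x.$$

As $N_i(A\cap Q_{si})\le N_i(A)$, this yields $\|u(A)\|^2\le4|A|$. Also, $0\le u(I)-u(I')\le u(I\setminus I')$ coordinatewise. Applying Lemma 1 to $u(I')$ and $u(J)$, we get

$$\Delta(I\cup J)-\Delta(I)-\Delta(J)\le32L\alpha(\lceil\sqrt L\rceil)+8L^{3/4}\le32L\gamma_l.$$

Summing over all sibling pairs and using (2.1) gives $\Delta([1,2^h])\le Cnb$. Therefore, for at least one of the $R$ values of $s$,

$$\sum_{i,Q}\frac{D_{siQ}}s\le\frac{Cnb}R,\qquad\text{where }D_{siQ}=D_{siQ}([1,2^h]).\tag{2.2}$$

Fix this $s$. Let $Y=sN_i(Q)$ and $y=EY\le1$. We have

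$$e^{-Y}-e^{-y}+e^{-y}(Y-y)\ge\frac{(y-Y)_+^2}{2e}.$$

Taking expectations gives $E|Y-y|=2E(y-Y)_+\le(8eD_{siQ})^{1/2}$. By the triangle and Cauchy–Schwarz inequalities and (2.2),

$$ET_n\le\sum_{i,Q}\frac{(8eD_{siQ})^{1/2}}s\le\Big(24e\,n\sum_{i,Q}\frac{D_{siQ}}s\Big)^{1/2}\le Cn\Big(\frac bR\Big)^{1/2}.$$

This proves part (a), since $\log(2n/k)\le3R$.

*Part (b).* By bounded convergence, we may assume $k<\infty$. Let $N(I)$ be the vector of counts, and let

$$\sigma^2(I)=\sup_{c\in\mathbb R^k}\operatorname{Var}\|N(I)-c\|_1.$$

Then $\sigma^2(\{t\})\le1$. Fix $c$. For nonnegative vectors $x,y$ of $\ell^1$ norm at most $L$, put $F(x,y)=\|x+y-c\|_1-\|c\|_1$. Integrating the derivative of the absolute value function gives

$$F(x,y)=F(x,0)+F(0,y)+2\sum_i\int1(0<r<x_i)\,1(0<c_i-r<y_i)\,dr.$$

Thus $F(x,y)=\langle u(x),v(y)\rangle$ in $\mathbb R^2\oplus L^2(\{1,\dots,k\}\times\mathbb R)$, where

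$$u(x)=\Big(\frac{F(x,0)}{\sqrt L},\ \sqrt L,\ \sqrt2\,1(0<r<x_i)\Big),\qquad v(y)=\Big(\sqrt L,\ \frac{F(0,y)}{\sqrt L},\ \sqrt2\,1(0<c_i-r<y_i)\Big).$$

Both squared norms are at most $4L$. Moreover, $F^2=\langle u\otimes u,v\otimes v\rangle$.

Let $X=N(I)$, $X'=N(I')$, and $Y=N(J)$. Let $Y^*$ be a copy of $Y$ that is independent of the data. By Lemma 1, the first moments of $F(X',Y)$ and $F(X',Y^*)$ differ by at most $32L\alpha(\lceil\sqrt L\rceil)$. Their second moments differ by at most $128L^2\alpha(\lceil\sqrt L\rceil)$. Also $|F|\le2L$, and replacing $X'$ by $X$ changes $F$ by at most $\sqrt L$. Hence

$$\operatorname{Var}F(X,Y)\le\operatorname{Var}F(X,Y^*)+CL^2\gamma_l.$$

The Efron–Stein inequality for two independent arguments gives

$$\operatorname{Var}F(X,Y^*)\le E\operatorname{Var}(F\mid Y^*)+E\operatorname{Var}(F\mid X)\le\sigma^2(I)+\sigma^2(J).$$

So $\sigma^2(I\cup J)\le\sigma^2(I)+\sigma^2(J)+CL^2\gamma_l$. Summing over all sibling pairs proves part (b).

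*Part (c).* Let $n_r=\lceil(1+\epsilon)^r\rceil$. By part (b) and (2.1),

$$\sum_r\frac{\operatorname{Var}T_{n_r}}{n_r^2}\le C\sum_l\gamma_l\sum_{r:\,n_r\ge2^l}\frac{2^l}{n_r}<\infty.$$

So the convergence holds a.s. along $\{n_r\}$. Since $|T_{n+1}-T_n|\le2$, it follows that $\limsup|T_n-ET_n|/n\le4\epsilon$ a.s. Let $\epsilon\downarrow0$. ■

Next we construct sequences in which a fixed fraction of the observations falls in a small random set.

**THEOREM 2.** *Let $\frac12\ge p_0\ge\dots\ge p_{h-1}>0$, and let $\lambda$ be a probability measure on a standard Borel space. There exist rv's $Y_1,\dots,Y_{2^h}$, each with distribution $\lambda$, and a random finite set $\Gamma$ such that*

*(a) $\rho(j)\le34\,p_{\lfloor\log_2j\rfloor}$ for $1\le j<2^h$,*

*(b) $E|\Gamma|\le2^h\exp(-\frac12\sum_{l<h}p_l)$, and*

*(c) $P(Y_t\in\Gamma\cap B)\ge0.6\,\lambda(B)$ for all $t$ and all measurable $B$.*

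**Comment.** The construction merges clusters of equal values at each dyadic scale. The effects of the merges on $|\Gamma|$ multiply across scales, while $\rho(j)$ is controlled by a single $p_l$. We use the Csáki–Fischer theorem (see Bradley [8, Section 5]): if the $\sigma$-fields $\mathcal A_r\vee\mathcal B_r$ are independent, then the maximal correlation of $\bigvee_r\mathcal A_r$ and $\bigvee_r\mathcal B_r$ is the supremum over $r$ of that of $\mathcal A_r$ and $\mathcal B_r$.

**Proof of Theorem 2.** *Step 1: a measure on sets of times.* Let $\omega_l=\prod_{i<l}(2-p_i)$. For each dyadic interval $I\subset[1,2^h]$ of level $l$, we define a measure $\Lambda_I$ of mass $\omega_l$ on the nonempty subsets of $I$. For $I=\{t\}$, it is the unit mass at $\{t\}$. For siblings $I,J$ of level $l$ and nonempty $S\subset I$, $S'\subset J$, set

$$\begin{aligned}\Lambda_{I\cup J}(S)&=(1-p_l)\Lambda_I(S),\qquad\Lambda_{I\cup J}(S')=(1-p_l)\Lambda_J(S'),\\ \Lambda_{I\cup J}(S\cup S')&=p_l\Lambda_I(S)\Lambda_J(S')/\omega_l.\end{aligned}\tag{2.3}$$

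Under $\Lambda_{I\cup J}$, the nonempty intersections with $I$ have measure $\Lambda_I$, and likewise for $J$. By induction, the sets that meet a given dyadic subinterval of level $l$ have total mass $\omega_l$. Write $\Lambda=\Lambda_{[1,2^h]}$. In particular, $\Lambda\{S:t\in S\}=1$ for each $t$.

*Step 2: a correlation bound.* Let $\tau\in(0,2^h)$ be a multiple of $2^l$. Let $f$ be a function of $S\cap[1,\tau]$ and $g$ a function of $S\cap(\tau,2^h]$, each equal to zero when its argument is empty. With norms in $L^2(\Lambda)$, we claim that

$$\int|fg|\,d\Lambda\le16\,p_l\,\|f\|\,\|g\|.\tag{2.4}$$

Let $2^{l_0}$ be the largest power of two dividing $\tau$, and let $I_0=(\tau-2^{l_0},\tau]$. For $r\ge1$, let $I_r$ be the sibling of $U_r=I_0\cup\dots\cup I_{r-1}$. These intervals partition $[1,2^h]$, and each lies entirely on one side of $\tau$.

Let $w_r$ be the mass of $\Lambda_{I_r}$. For $r\geq1$, let $\pi_r=p_{l_0+r-1}\le p_l$. Since $w_0=w_1$ and $w_{r+1}\ge\frac32w_r$ for $r\ge1$,

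$$w_i/w_r\le(2/3)^{r-i-1}\quad\text{for }i<r.$$

Write $S_r=S\cap I_r$. Define a probability $P_r$ on the subsets of $I_r$ by $P_r(\emptyset)=1-\pi_r$ and $P_r(S_r)=\pi_r\Lambda_{I_r}(S_r)/w_r$ for $S_r\ne\emptyset$. Iterating (2.3) gives, for $r\geq1$,

$$\Lambda(S)=\begin{cases}\Lambda_{U_r}(S\cap U_r)\prod_{i\ge r}P_i(S_i)&\text{if }S\cap U_r\ne\emptyset,\\[2pt](1-\pi_r)\Lambda_{I_r}(S_r)\prod_{i>r}P_i(S_i)&\text{if }S\cap U_r=\emptyset\text{ and }S_r\ne\emptyset.\end{cases}\tag{2.5}$$

Decompose $f=\sum_if_i$, where $f_i$ equals $f$ if $i$ is the smallest index of an interval to the left of $\tau$ that meets $S$, and is zero otherwise. Decompose $g=\sum_rg_r$ in the same way on the right. Then $\sum\|f_i\|^2=\|f\|^2$ and $\sum\|g_r\|^2=\|g\|^2$.

Consider a pair with $i<r$; the case $r<i$ is symmetric. The function $f_i$ does not depend on $S_r$, and it vanishes unless $S$ meets $U_r$. So the first line of (2.5) gives

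$$\int f_i^2\,1(S_r\ne\emptyset)\,d\Lambda=\pi_r\|f_i\|^2.$$

Next, $|g_r(S)|\le|g_r(S\setminus U_r)|$. Fix $S'=S\setminus U_r$, and suppose that it meets $I_r$. By (2.5) and Step 1, the sets $S$ with this value of $S'$ that also meet $I_i$ have total mass $\pi_rw_i\Lambda(S')/((1-\pi_r)w_r)$. Therefore

$$\int g_r^2\,1(S_i\ne\emptyset)\,d\Lambda\le2\pi_r\frac{w_i}{w_r}\|g_r\|^2.$$

The product $f_ig_r$ vanishes unless both $S_i$ and $S_r$ are nonempty. The Cauchy–Schwarz inequality now gives, for either order of $i$ and $r$,

$$\int|f_ig_r|\,d\Lambda\le\sqrt2\,p_l\,(2/3)^{(|r-i|-1)/2}\|f_i\|\,\|g_r\|.$$

The matrix of coefficients has row and column sums at most $2\sqrt2\,p_l/(1-\sqrt{2/3})<16p_l$. This proves (2.4).

*Step 3: the rv's.* Take an integer $R$ with $\eta=\omega_h/R\le p_{h-1}$. Draw $R$ independent random sets. Each equals a given nonempty $S$ with probability $\Lambda(S)/R$, and is empty with probability $1-\eta$. Give each set an independent label with distribution $\lambda$.

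Let $Y_t$ be the label of the first set that contains $t$. If there is no such set, let $Y_t$ be a fresh independent draw from $\lambda$. Then $Y_t$ has distribution $\lambda$. Let $\Gamma$ consist of the labels of the nonempty sets. We have $E|\Gamma|\le\omega_h$, which gives (b). Some set contains $t$ with probability $1-(1-1/R)^R>0.6$, which gives (c).

For (a), let $l=\lfloor\log_2j\rfloor$. Among any times $t,\dots,t+j-1$ with $t+j\le 2^h$, there is a multiple $\tau$ of $2^l$. Consider one labeled set. Its *left part* is its intersection with $[1,\tau]$ together with its label, or a null symbol if that intersection is empty. Define its right part in the same way.

Let $f$ and $g$ be square integrable functions of the left and right parts. After subtracting constants, both vanish at the null symbol. Applying (2.4) for each value of the label and then the Cauchy–Schwarz inequality gives

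$$E|fg|\le16p_l\,(Ef^2Eg^2)^{1/2}.$$

Also $(Ef)^2\le\eta Ef^2$, so $\operatorname{Var}f\ge Ef^2/2$, and the same holds for $g$. Hence the correlation of $f$ and $g$ is at most $2(16p_l+\eta)\le34p_l$.

The rv's $\{Y_t:t\le\tau\}$ are functions of the left parts and their own fresh draws. The remaining $Y_t$ are functions of the right parts and the other fresh draws. The Csáki–Fischer theorem gives (a). ■

## 3. UNIFORM LAWS OF LARGE NUMBERS

### 3.1. Preliminaries

Let $\{Z_t:t\ge1\}$ take values in a standard Borel space $\mathcal Z$. Let $\mu_t$ be the distribution of $Z_t$, and let $\bar\mu_n=n^{-1}\sum_{t\le n}\mu_t$. For functions $q_t(z,\theta)$ that are measurable in $z$, put

$$G_n(\theta)=\frac1n\sum_{t=1}^n\big(q_t(Z_t,\theta)-Eq_t(Z_t,\theta)\big),\qquad d_t(z)=\sup_{\theta\in\Theta}|q_t(z,\theta)|.$$

Following Andrews [3], P-WLLN means that $G_n(\theta)\to0$ in probability for each $\theta$. U-WLLN and U-SLLN mean that $\sup_\theta|G_n(\theta)|\to0$ in probability and a.s., respectively. The first three assumptions below are also his. The abbreviations JEN and S-DM stand for Jennrich and strong domination.

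**Assumption BD.** $(\Theta,d)$ is a totally bounded metric space.

**Assumption DM.** $\lim_{M\to\infty}\limsup_nn^{-1}\sum_{t\le n}Ed_t(Z_t)1(d_t(Z_t)>M)=0$.

**Assumption TSE-1(a).** For each $z$, the functions $\{q_t(z,\cdot):t\ge1\}$ are uniformly equicontinuous on $\Theta$.

**Assumption JEN.** $q_t=q$ for all $t$, and $q(z,\cdot)$ is uniformly continuous on $\Theta$ for each $z$.

**Assumption S-DM.** $\lim_{M\to\infty}\limsup_nn^{-1}\sum_{t\le n}d_t(Z_t)1(d_t(Z_t)>M)=0$ a.s.

Bounded functions satisfy DM and S-DM. Under BD and TSE-1(a), suprema over $\Theta$ reduce to countable ones and are measurable.

Let $\mathcal D$ be the countable set of points that are atoms of some $\mu_t$. Write $v_t(z)=\mu_t\{z\}(1-\mu_t\{z\})$, so that $V_n(z)=\sum_{t\le n}v_t(z)$ and $\sum_{z\in\mathcal D}V_n(z)\le n$. A *rate* is a positive nonincreasing sequence $a(j)\to0$, and $b_n=1+\sum_{j\le n}a(j)/j$.

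The conditions on the marginals are abbreviated NA for nonatomic, FIN for finitely many atoms, and REP for replication.

**Assumption NA.** $\lim_m\limsup_n\bar\mu_n(A_m)=0$ for all measurable $A_m\downarrow\emptyset$ with $A_m\cap\mathcal D=\emptyset$.

**Assumption FIN.** For each $\epsilon>0$, there is a finite $F\subset\mathcal D$ with $\limsup_nn^{-1}\sum_{z\in\mathcal D\setminus F}V_n(z)<\epsilon$.

**Assumption REP($a$).** For each $M<\infty$, $\ n^{-1}\sum_{z\in\mathcal D}V_n(z)\,1\big(V_n(z)\le e^{Mb_n}\big)\to0$.

Since $b_n=o(\log n)$, for every rate $a$ we have

$$\text{TSE-1(b)}\ \Rightarrow\ \text{NA \& FIN}\ \Rightarrow\ \text{NA \& REP}(a).$$

When $\sum_ja(j)/j<\infty$, REP($a$) is equivalent to (1.2). Indeed, for $K\ge1$,

$$\frac1K\sum_zV_n(z)1(V_n(z)\le K)\le\sum_z\min\{1,V_n(z)\}\le\sum_zV_n(z)1(V_n(z)\le K)+\frac nK.$$

Let $\xi_n$ be the empirical measure of $Z_1,\dots,Z_n$ minus $\bar\mu_n$. The next lemma reduces Jennrich's law to the following property.

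**Property PART.** $E\sum_i|\xi_n(B_i)|\to0$ for every countable measurable partition $\{B_i\}$ of $\mathcal Z$.

**LEMMA 2.**

*(a) BD, DM, JEN, & PART $\Rightarrow$ U-WLLN. If also S-DM holds and $\sum_j\alpha(j)/j<\infty$, then U-SLLN holds.*

*(b) If PART fails, then U-WLLN fails for $\Theta=[0,1]$ and $q(z,\theta)=\cos(\theta\phi(z))$, for some measurable $\phi$.*

*(c) PART $\Rightarrow$ NA.*

**Proof of Lemma 2.** For part (a), write $d_t=\bar d$. Under BD, the uniformly continuous functions on $\Theta$ form a separable space in the supremum norm. So, given $M$ and $\epsilon$, there are a countable measurable partition $\{B_i\}$ and functions $f_i$ bounded by $M$ such that $|q(z,\theta)1(\bar d(z)\le M)-f_i(\theta)|\le\epsilon$ for $z\in B_i$ and all $\theta$. With $d^M=\bar d\,1(\bar d>M)$,

$$\sup_\theta|G_n(\theta)|\le2\epsilon+M\sum_i|\xi_n(B_i)|+\frac1n\sum_{t\le n}\big(d^M(Z_t)+Ed^M(Z_t)\big).$$

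This gives U-WLLN. Under the additional conditions, Theorem 1(c) shows that the middle term converges to zero a.s., and U-SLLN follows.

For part (b), we use a classical property of lacunary series:

$$\sup_{0\le\theta\le1}\sum_{i\ge1}x_i\cos(2\pi8^{i-1}\theta)\ge0.9\sum_{i\ge1}|x_i|\quad\text{for all }x\in\ell^1.\tag{3.1}$$

To check it, let the $i$th octal digit of $\theta$ be $0$ if $x_i\ge0$ and $4$ otherwise. The fractional part of $8^{i-1}\theta$ is then within $1/14$ of $0$ or $1/2$, respectively, and $\cos(\pi/7)>0.9$.

Set $\phi=2\pi8^{i-1}$ on $B_i$. Then $0.9\sum_i|\xi_n(B_i)|\le\sup_\theta|G_n(\theta)|\le2$. This proves (b), since bounded rv's that converge in probability also converge in mean.

For part (c), suppose NA fails for $\{A_m\}$. We can choose $c>0$ and increasing sequences $m_r,n_r$ with $\bar\mu_{n_r}(A_{m_r}\setminus A_{m_{r+1}})>c$. These sets are disjoint and contain no atoms. Divide the $r$th into finitely many cells of $\bar\mu_{n_r}$-measure at most $c/(2n_r)$. At most $n_r$ of these cells contain one of $Z_1,\dots,Z_{n_r}$, so the others have total measure at least $c/2$. For the partition formed by all the cells and the complement of their union, $\sum_i|\xi_{n_r}(B_i)|\ge c/2$ for every $r$. ■

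### 3.2. Functions That Vary with Time

**THEOREM 3.**

*(a) BD, P-WLLN, DM, TSE-1(a), NA, & FIN $\Rightarrow$ U-WLLN.*

*(b) If NA or FIN fails, then U-WLLN fails for some functions on $\mathcal Z\times[0,1]$ that are bounded by one and satisfy TSE-1(a).*

**Comments.** 1. Neither part restricts the dependence of $\{Z_t\}$. If $\{Z_t\}$ is strong mixing, the functions in part (b) satisfy P-WLLN. Thus NA & FIN is the weakest condition on the marginals that can replace TSE-1(b) in the generic uniform LLN of Andrews [3, Theorem 5].

2\. For nonatomic marginals, NA is TSE-1(b). In that case Andrews' condition cannot be weakened at all, even for functions that do not vary with $t$.

**Proof of Theorem 3.** For part (a), we use Theorem 4 of Andrews [3]. It states that BD, P-WLLN, and DM imply U-WLLN provided that, for each $\epsilon>0$,

$$\lim_{\delta\to0}\limsup_n\frac1n\sum_{t\le n}P\Big(\sup_{d(\theta,\theta')\le\delta}|q_t(Z_t,\theta)-q_t(Z_t,\theta')|>\epsilon\Big)=0.\tag{3.2}$$

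If $\mu_t$ has an atom $z_t$ of mass greater than $1/2$, let $\tilde q_t(z,\theta)=q_t(z,\theta)-q_t(z_t,\theta)$. Otherwise let $\tilde q_t=q_t$. This change leaves $G_n$ unaltered. It preserves DM, because $d_t(z_t)1(d_t(z_t)>M)\le2Ed_t(Z_t)1(d_t(Z_t)>M)$.

Let $A_m$ be the set of $z$ such that $|q_t(z,\theta)-q_t(z,\theta')|>\epsilon/2$ for some $t$ and some $\theta,\theta'$ with $d(\theta,\theta')<1/m$. These sets are measurable and decrease to $\emptyset$.

Take $\delta<1/m$, and consider the $t$th event in (3.2) for $\tilde q_t$. If $z_t$ exists, this event requires that $Z_t\ne z_t$ and that $Z_t$ or $z_t$ lie in $A_m$. Otherwise it requires $Z_t\in A_m$. In both cases its probability is at most

$$\mu_t(A_m\setminus\mathcal D)+2\sum_{z\in A_m\cap\mathcal D}v_t(z).$$

Any finite set is disjoint from $A_m$ for large $m$. So NA and FIN give (3.2) for $\tilde q_t$.

For part (b), Lemma 2 covers the failure of NA. If FIN fails, there are $c>0$, increasing $n_r$, and disjoint finite sets $F_r\subset\mathcal D$ with $\sum_{z\in F_r}V_{n_r}(z)\ge cn_r$. Enumerate the pairs $(t,z)$ such that $t\le n_r$ and $z\in F_r$ for some $r$. Put $q_t(z,\theta)=\cos(2\pi8^{i-1}\theta)$ for the $i$th pair, and $q_t(z,\theta)=0$ for all other $(t,z)$. Each $z$ occurs in finitely many pairs, so TSE-1(a) holds. By (3.1),

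$$E\sup_\theta|G_{n_r}(\theta)|\ge\frac{0.9}{n_r}\sum_{t\le n_r}\sum_{z\in F_r}E\big|1(Z_t=z)-\mu_t\{z\}\big|\ge1.8c.$$

Since $|G_n|\le2$, U-WLLN fails. ■

### 3.3. Jennrich's Law under Heterogeneity

**Assumption MIX($a$).** $\{Z_t\}$ has strong mixing numbers $\alpha(j)=O(a(j))$.

**THEOREM 4.** *Let $a$ be a rate.*

*(a) BD, DM, JEN, MIX($a$), NA, & REP($a$) $\Rightarrow$ U-WLLN.*

*(b) If also $\sum_ja(j)/j<\infty$ and S-DM holds, then U-SLLN holds.*

**Comment.** Suppose $Z_1,\dots,Z_n$ take values in a nonrandom set of $k_n$ points. Then NA is vacuous, and REP($a$) holds whenever $\log(n/k_n)/b_n\to\infty$. When the series converges, this is just $k_n=o(n)$. In contrast, TSE-1(b) and FIN fail when $Z_t$ is uniform on $\{1,\dots,k_t\}$ and $k_t\to\infty$, however slowly.

**Proof of Theorem 4.** By Lemma 2(a), it suffices to verify PART. For any partition,

$$\sum_i|\xi_n(B_i)|\le\sum_i|\xi_n(B_i\setminus\mathcal D)|+\sum_{z\in\mathcal D}|\xi_n\{z\}|.\tag{3.3}$$

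Let $A_m=\bigcup_{i>m}B_i\setminus\mathcal D$. The first sum on the right has expectation at most

$$\sum_{i\le m}E|\xi_n(B_i\setminus\mathcal D)|+2\bar\mu_n(A_m).$$

Since $\alpha(j)\to0$, the variance of $\xi_n(B)$ tends to zero for each measurable $B$. Letting $n\to\infty$ and then $m\to\infty$, NA shows that the first sum tends to zero in mean.

For the second sum, fix $M>0$. The triangle inequality gives $E|\xi_n\{z\}|\le2V_n(z)/n$. So, by REP($a$), the points with $V_n(z)\le e^{Mb_n}$ contribute $o(1)$ in mean.

There are at most $ne^{-Mb_n}$ other points. Number them $1,\dots,k$. Let $W_t$ be the number of $Z_t$ if $Z_t$ is one of them, and zero otherwise. In Theorem 1(a), we then have $b=O(b_n)$ and $\log(2n/k)\ge Mb_n$. So these points contribute at most $C'M^{-1/2}$ in mean, where $C'$ depends on neither $n$ nor $M$. Let $M\to\infty$. ■

### 3.4. Necessity

When $\sum_ja(j)/j$ diverges, our converse uses a slow variation (SV) condition. Let $\|\mu-\lambda\|=\sup_B|\mu(B)-\lambda(B)|$.

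**Assumption SV.** For each $\epsilon>0$, there is $K<\infty$ such that the following holds for all large $n$. There are probability measures $\lambda_1,\dots,\lambda_n$, constant on each of at most $K$ intervals that partition $\{1,\dots,n\}$, with $\sum_{t\le n}\|\mu_t-\lambda_t\|\le\epsilon n$.

For example, SV holds if $\mu_t$ is constant on each interval $(2^r,2^{r+1}]$, with arbitrary changes between intervals. It also holds if $\|\mu_{t+1}-\mu_t\|=O(1/t)$.

**THEOREM 5.** *Let $a$ be a rate and $\{\mu_t\}$ a sequence of marginals. Suppose that $\sum_ja(j)/j<\infty$ or that SV holds. Then the following are equivalent.*

*(i) NA and REP($a$) hold.*

*(ii) BD, DM, & JEN $\Rightarrow$ U-WLLN for every sequence with these marginals that satisfies MIX($a$).*

*(iii) U-WLLN holds for every function $\cos(\theta\phi(z))$, $\theta\in[0,1]$, with $\phi$ measurable, and every sequence with these marginals that has $\rho(j)=O(a(j))$.*

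*When $\sum_ja(j)/j<\infty$, it suffices to consider the independent sequence in (iii).*

**Comments.** 1. Pötscher and Prucha's counterexample to TSE-1(b), as reported in [3], has $P(Z_t=z_t)\ge\epsilon$ for distinct points $z_t$. Suppose also that $P(Z_t=z_t)\le1-\epsilon$ and that $z_t$ is an atom of no other marginal. Then (1.2) fails. So Jennrich's conclusion itself is false for independent data with such marginals.

2\. A rate allows the same marginals as independence if and only if $\sum_ja(j)/j<\infty$. Theorem 5 gives the "if" part. If the series diverges, let $\mu_t$ be uniform on a set of $\lceil2^r\exp(-b_{2^r})\rceil$ points for $2^r<t\le2^{r+1}$, using disjoint sets for different $r$. Then NA, SV, and (1.2) hold. But $V_n(z)\le e^{b_n}$ for all $z$, and $\sum_zV_n(z)/n\to1$. So REP($a$) fails.

3\. SV cannot simply be dropped when the series diverges. Divide time into consecutive blocks whose lengths tend to infinity very slowly. On each block, let $\mu_t$ be uniform on two points used in no other block. Then REP($a$) fails. Yet PART holds for every strong mixing sequence with these marginals, by a variance bound within each block. An exact condition for unrestricted marginals must therefore reflect when the replications occur, as well as their number.

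**Proof of Theorem 5.** Theorem 4 gives (i) $\Rightarrow$ (ii), and (ii) $\Rightarrow$ (iii) is clear. Suppose (iii) holds. By Lemma 2, PART holds for each sequence considered in (iii), and NA follows. It remains to prove REP($a$). Let

$$T_n=n\sum_{z\in\mathcal D}|\xi_n\{z\}|.$$

By PART, $ET_n=o(n)$ for each such sequence.

*Case 1: the series converges.* Take $\{Z_t\}$ independent. The rv $X=n\xi_n\{z\}$ has $EX^2=V$ and $EX^4\le V+3V^2$, where $V=V_n(z)$. Hölder's inequality gives

$$E|X|\ge\frac V{(1+3V)^{1/2}}\ge\frac12\min\{1,V\}.$$

Summing over $z$ yields (1.2), and hence REP($a$).

*Case 2: the series diverges and SV holds.* Suppose REP($a$) fails. Then there are $M>0$, $c>0$, and infinitely many $n$ with

$$\sum_{t\le n}x_t\ge cn,\qquad\text{where }x_t=\sum_{z\in\mathcal D:\,V_n(z)\le e^{Mb_n}}v_t(z)\le1.$$

For each large such $n$, we construct a block of observations with a large error.

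Apply SV with $\epsilon=c/32$, and let $e_t=\|\mu_t-\lambda_t\|$. Then $\sum_{t\le n}(x_t-8e_t)\ge3cn/4$. Discard the times $t\le cn/8$. Then discard those of the remaining intervals that are shorter than $cn/(8K)$. This lowers the sum by at most $cn/4$. So there is an interval $I\subset(cn/8,n]$ on which $\lambda_t$ equals a fixed $\lambda$, such that

$$|I|\ge\frac{cn}{8K}\qquad\text{and}\qquad\bar x\ge\frac c2+8\bar e.$$

Here $\bar x$ and $\bar e$ are the averages of $x_t$ and $e_t$ over $I$.

Let $\eta=e^{(M+1)b_n}/|I|$ and $B=\{z\in\mathcal D:\lambda\{z\}\le\eta\}$. At most $1/\eta$ points of $\mathcal D$ lie outside $B$. Each contributes at most $e^{Mb_n}/|I|$ to $\bar x$, so together they contribute at most $e^{-b_n}$. Since $v_t(z)\le\mu_t\{z\}$ and $b_n\to\infty$,

$$\lambda(B)\ge\bar x-e^{-b_n}-\bar e\ge\frac c2+7\bar e-o(1).\tag{3.4}$$

Let $h$ be minimal with $2^h\ge|I|$, and set

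$$p_l=\min\Big\{\frac12,\ 2(M+2)\,a(2^{l+1})\Big\}.$$

The minimum equals its second term for all large $l$. Also $a(2^r)\ge\sum_{2^r\le j<2^{r+1}}a(j)/j$, and $n/|I|$ is bounded. It follows that

$$\frac12\sum_{l<h}p_l\ge(M+2)b_n-O(1).$$

Apply Theorem 2 with these $p_l$ and $\lambda$, and relabel its first $|I|$ rv's as $\{Y_t:t\in I\}$. By part (b) of that theorem, $\eta E|\Gamma|=O(e^{-b_n})=o(1)$. Retaining only the points of $\Gamma\cap B$ and using part (c), we obtain

$$E\sum_{z\in\mathcal D}\Big|\sum_{t\in I}\big(1(Y_t=z)-\lambda\{z\}\big)\Big|\ge|I|\big(0.6\,\lambda(B)-\eta E|\Gamma|\big).\tag{3.5}$$

By maximal coupling, we can take $Z_t$ to be a function of $Y_t$ and a fresh independent uniform rv, with distribution $\mu_t$ and $P(Z_t\ne Y_t)=e_t$. Replacing $(Y_t,\lambda)$ by $(Z_t,\mu_t)$ lowers the left side of (3.5) by at most $4\bar e|I|$. With (3.4), this gives, for large $n$,

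$$E\sum_{z\in\mathcal D}\Big|\sum_{t\in I}\big(1(Z_t=z)-\mu_t\{z\}\big)\Big|\ge|I|\big(0.3c-o(1)\big)\ge\frac{c^2n}{32K}.\tag{3.6}$$

Carry out this construction independently for infinitely many $n$, spaced so that the intervals $I$ are disjoint. At all other times, draw $Z_t$ independently from $\mu_t$. The resulting sequence has marginals $\{\mu_t\}$. By Theorem 2(a), the Csáki–Fischer theorem, and the inequality $2^{\lfloor\log_2j\rfloor+1}>j$,

$$\rho(j)\le68(M+2)\,a(j)\quad\text{for all }j\geq1.$$

If $I=(n',n'']$, the left side of (3.6) is at most $ET_{n'}+ET_{n''}$. Since $n'\le n''\le n$, this sum is $o(n)$ by PART. That contradicts (3.6), so REP($a$) holds. ■

## REFERENCES

1. Adams, T.M. & A.B. Nobel. Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Annals of Probability* 38 (2010):1345–1367.
2. Andrews, D.W.K. Consistency in nonlinear econometric models: A generic uniform law of large numbers. *Econometrica* 55 (1987):1465–1471.
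3. Andrews, D.W.K. Generic uniform convergence. *Econometric Theory* 8 (1992):241–257.
4. Berbee, H. Convergence rates in the strong law for bounded mixing sequences. *Probability Theory and Related Fields* 74 (1987):255–270.
5. Bierens, H.J. Model specification testing of time series regressions. *Journal of Econometrics* 26 (1984):323–353.
6. Blanchard, M., S. Hanneke & P. Jaillet. Contextual bandits and optimistically universal learning. arXiv:2301.00241.
7. Bradley, R.C. The central limit question under ρ-mixing. *Rocky Mountain Journal of Mathematics* 17 (1987):95–114.
8. Bradley, R.C. Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys* 2 (2005):107–144.
9. Dehling, H. & W. Philipp. Almost sure invariance principles for weakly dependent vector-valued random variables. *Annals of Probability* 10 (1982):689–701.
10. Devroye, L. The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Annals of Statistics* 11 (1983):896–904.
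11. Devroye, L. Exponential inequalities in nonparametric estimation. In G. Roussas (ed.), *Nonparametric Functional Estimation and Related Topics*, pp. 31–44. Kluwer: Dordrecht, 1991.
12. Hanneke, S. Learning whenever learning is possible: Universal learning under general stochastic processes. *Journal of Machine Learning Research* 22 (2021), paper 130.
13. Ibragimov, I.A. A note on the central limit theorem for dependent random variables. *Theory of Probability and Its Applications* 20 (1975):135–141.
14. Jennrich, R.I. Asymptotic properties of non-linear least squares estimators. *Annals of Mathematical Statistics* 40 (1969):633–643.
15. Krivine, J.-L. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics* 31 (1979):16–30.
16. Pötscher, B.M. & I.R. Prucha. A uniform law of large numbers for dependent and heterogeneous data processes. *Econometrica* 57 (1989):675–683.
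17. Pötscher, B.M. & I.R. Prucha. Generic uniform convergence and equicontinuity concepts for random functions: An exploration of the basic structure. *Journal of Econometrics* 60 (1994):23–63.
18. van Handel, R. The universal Glivenko–Cantelli property. *Probability Theory and Related Fields* 155 (2013):911–934.
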